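\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\opt{{\rm OPT}}
\def\pmtn{{\rm pmtn}}
\def\eop{\hfill\fbox{}\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\date{}

\begin{document}
\begin{center}
\LARGE
Scheduling a single machine with compressible jobs to attain the
preemptive bound on maximum lateness
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jobs with release times and due dates are to be scheduled without preemption on a
single machine, and their processing times can be compressed at linear costs.
Vakhania, Werner and Reynoso proposed a method for this problem that relies on a
``sufficient amount'' of additional resources. We ask how large this amount has to
be, for any method, if the maximum lateness is to reach the preemptive lower bound of
the original instance. Let $C$ be the cost of compressing all jobs completely. For
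every finite set of admissible unit costs, we determine the exact worst-case
amount $(1-1/R)\,C$. If all unit costs are equal, it is $C/2$. If they differ by a
factor of at most $\kappa$, then $R=1+\sqrt{\kappa}$ for $\kappa\le 2$ and
$R=1+\sqrt{1+(1+\ln(\kappa/2))^2}$ for $\kappa\ge 2$. For $n$ jobs with arbitrary
costs, $R=(1+o(1))\ln n/\ln\ln n$, and the same holds with $n$ replaced by the ratio
of the longest to the shortest processing time. This improves the logarithmic bounds
that follow from earlier work on bounded preemption. Schedules that stay within these
budgets are constructed in $O(n^2)$ time.
\end{abstract}

\section{Introduction}

In many production environments, the time that a job spends on a machine can be
shortened by paying for additional resources. A manufacturer who has this option
needs to know how large a budget to reserve. We study this question for the problem
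$1|r_j, compressible(U)|L_{\max}$ of Vakhania, Werner and Reynoso \cite{VWR}.

An instance $I$ consists of $n$ jobs. Job $j$ has a {\em release time} $r_j$, a
{\em due date} $d_j$, an initial {\em processing time} $a_j>0$ and a {\em unit cost}
$c_j>0$. A {\em schedule} $S$ gives it an actual processing time $p_j\in[0,a_j]$ and
a starting time $s_j\ge r_j$, so that the intervals $[s_j,s_j+p_j)$ are pairwise
disjoint. A job with $p_j=0$ is handled entirely by the additional resources: it
takes no machine time, and we let it complete at time $r_j$. (Other conventions are
discussed in Section 3.1.) The {\em lateness} and the {\em cost} of $S$ are
$$L(S)=\max_j\,(s_j+p_j-d_j) \qquad\mbox{and}\qquad \sum_j c_j(a_j-p_j).$$
We write $L^{\opt}(U)$ for the least lateness of a schedule of cost at most $U$, and
$L^{\pmtn}(U)$ for the same quantity when preemption is allowed. The cost of
compressing everything is
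$$C=\sum_j c_ja_j.$$

The algorithms in \cite{VWR} keep compressing jobs that delay more urgent ones until
a critical part of the schedule, a {\em kernel}, starts without delay. The resources
spent up to that point are reported as a sufficient amount. As we recall in Section
3, a schedule that passes this test has lateness at most $L^{\pmtn}(0)$, the classical
lower bound for the uncompressed instance. Thus compression is used as a substitute
for preemption, and it is natural to ask what this substitute costs. We define the
{\em sufficient budget} and the {\em price} of the instance $I$ by
$$U^*(I)=\min\{U:\ L^{\opt}(U)\le L^{\pmtn}(0)\},
\qquad \rho(I)=\frac{C}{C-U^*(I)}.$$
Hence a price of $\rho$ means that the share $1-1/\rho$ of $C$ has to be spent.

We determine the worst-case price. For every finite set $\Gamma$ of positive numbers,
the supremum of $\rho(I)$ over the instances with unit costs in $\Gamma$ is a number
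$R(\Gamma)$ given by a short explicit recursion. For equal costs it is $2$: it always
suffices to compress one half of the total work, and no smaller share does. Over the
instances with $\max_j c_j/\min_j c_j\le\kappa$, the supremum is exactly
\begin{equation}\label{kappa}
R_\kappa=\begin{cases}
1+\sqrt{\kappa}, & 1\le\kappa\le 2,\\[1ex]
1+\sqrt{1+\bigl(1+\ln(\kappa/2)\bigr)^2}, & \kappa\ge 2.
\end{cases}
\end{equation}
For $\kappa=2$, $10$ and $100$, the budget to be reserved is thus about $58.6\%$,
$73.6\%$ and $83.4\%$ of $C$. Over the instances with at most $k$ different unit
costs, the supremum is exactly $T_k$, where
\begin{equation}\label{Tk}
T_1=2,\qquad T_{k+1}=1+\sqrt{1+T_k^2}.
\end{equation}
Finally, let the costs be arbitrary, let there be at most $n$ jobs, and let
$\max_j a_j/\min_j a_j\le P$. Then the supremum is
$$(1+o(1))\,\frac{\ln X}{\ln\ln X},\qquad X=\min\{n,P\}\to\infty.$$
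The best earlier bound that we know of is $O(\log X)$, which follows from a theorem
of Alon, Azar and Berlin \cite{AAB}.

The upper bounds come from two $O(n^2)$ algorithms. Both insert the jobs one at a
time and allow a new job to take machine time away from those inserted earlier. In
particular, they may compress urgent jobs, which turns out to be necessary. All lower
bounds come from one recursive construction, and they hold regardless of running
time.

Section 2 discusses related work. Section 3 collects the basic properties and
describes the insertion of a job. The algorithms are given in Section 4. Section 5
contains the matching instances, the closed formulas, and an extension to the target
$L^{\pmtn}(U)$ with $U>0$. We close with some remarks in Section 6.

\section{Literature Review and Applications}

The study of controllable processing times goes back to Vickson \cite{Vic}; see
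Shabtay and Steiner \cite{SS} for a survey and for applications in manufacturing.
Complete compression, which we allow, corresponds to subcontracting a whole job. It
also occurs in imprecise computation \cite{Liu}, where an optional task may be cut
short or skipped, and the compression cost is the weighted error. In that setting,
$\rho(I)$ is the factor by which the useful weighted work drops when preemption is
forbidden in a tight, preemptively feasible system.

For one machine with release and delivery times, Zdrza{\l}ka \cite{Zdr} gave an
approximation algorithm for the sum of the schedule length and the compression cost.
Approximation schemes were obtained by Schuurman and Woeginger \cite{SW} and by
Mastrolilli \cite{Mas}. These algorithms permit an error in the lateness, whereas our
target has to be met exactly. The preemptive problem with deadlines is polynomially
solvable, see Shioura et al.\ \cite{SSS}. Our results give the exact worst-case gap
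between that problem and its non-preemptive version, in terms of the weighted work
left on the machine.

In throughput maximization, a job is either processed completely within its time
window or rejected. Bar-Noy et al.\ \cite{BGNS} gave constant-factor approximations,
Im et al.\ \cite{ILMT} gave a quasi-polynomial approximation scheme with a slightly
faster machine, and the ratio for the unweighted case has recently been improved in
\cite{AGTW,Che}. These papers compare an algorithm with the non-preemptive optimum,
which is a different question from ours. We note, however, that for equal costs our
upper bound $2$ can also be obtained by the usual charging argument for greedy
schedules, as in \cite{BGNS}. Grouping the jobs by their costs then gives
$O(1+\log\kappa)$.

The closest work is that of Alon et al.\ \cite{AAB}. For jobs that cannot be
compressed, they proved that permitting only $k\ge 1$ preemptions per job reduces the
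optimal weighted throughput by a factor of $\Theta(\min\{\log_{k+1}n,\log_{k+1}P\})$
in the worst case. Taking $k=1$ and keeping the longer piece of each job yields
$\rho(I)=O(\log X)$. We borrow from \cite{AAB} the view of a preemptive schedule as a
forest. For a different objective, the total weighted completion time, the exact
benefit of preemption was found by Epstein and Levin \cite{EL}. The ratio $\kappa$ is
a standard parameter in online real-time scheduling, where the best deterministic
competitive ratio with preemption is $(1+\sqrt\kappa)^2$, see Koren and Shasha
\cite{KS}.

Two of our tools have relatives outside scheduling. A step in which one agent takes
over an interval from the others was used for connected cake division by Aumann et
al.\ \cite{ADH}. Proving a sharp inequality on a tree by induction, with an auxiliary
function read off from the extremal examples, is the Bellman function method of
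harmonic analysis \cite{NT}. We also note that the numbers $T_k/2$ form the sequence
used in Nesterov's accelerated gradient method \cite{Nes}, although we make no use of
this.

\section{Preliminaries and basic properties}

It is convenient to count the work that stays on the machine. The {\em value} of a
schedule $S$ is
$$w(S)=\sum_j c_jp_j,$$
so that its cost is $C-w(S)$. Hence $\rho(I)$ is the least ratio $C/w(S)$ over the
schedules with $L(S)\le L^{\pmtn}(0)$. For a non-empty job set $K$, let $r(K)$ be its
least release time, $d(K)$ its largest due date, and $a(K)$ and $p(K)$ its total
initial and actual processing times. We write $x^+=\max\{x,0\}$.

Order the jobs by their due dates, breaking ties by the index. The {\em preemptive
ED-schedule} $\pi$ of the uncompressed jobs always processes the first released
unfinished job in this order. It can be constructed in $O(n\log n)$ time, and it is
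well known \cite{Horn,Car} that
\begin{equation}\label{horn}
L(\pi)=L^{\pmtn}(0)=\max_{K}\,\{r(K)+a(K)-d(K)\}.
\end{equation}
The {\em span} $W_j$ of job $j$ is the half-open interval from its first start to its
completion in $\pi$. We denote its length by $\ell_j$.

\begin{Property}\label{forest}
Any two spans are disjoint or nested, so the jobs form a forest under the inclusion of
their spans. In this forest,
$$\ell_j=a_j+\sum_{i\ {\rm child\ of}\ j}\ell_i.$$
\end{Property}
Proof. Job $j$ is released and unfinished throughout $W_j$. Hence the machine is never
idle in $W_j$, and any other job $i$ processed there has priority over $j$. Such a job
is not waiting when $j$ starts, and it is finished before $j$ resumes. Therefore
$W_i\subset W_j$. If two spans meet, the job that starts later is processed in the span
of the other one, so they are nested. Thus $W_j$ is filled exactly by job $j$ and the
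spans of its children.\eop

Our algorithms keep every job with $p_j>0$ inside its span. Then no job completes
later than in $\pi$, and $L(S)\le L^{\pmtn}(0)$ holds automatically.

\subsection{Kernels and complete compression}

In the terminology of \cite{VWR}, a job of maximum lateness is an {\em overflow job}.
A {\em kernel} $K$ is a maximal sequence of jobs, processed without idle time, that
ends with an overflow job and contains no job with a larger due date. If $K$ starts
after time $r(K)$, the job preceding it is its {\em delaying emerging job}. The
stopping test of \cite{VWR} is that some kernel has no such job, in which case
\begin{equation}\label{kernel}
L(S)=r(K)+p(K)-d(K).
\end{equation}
The next property shows that our lower bounds apply to every method that ends with
this test. It also explains why we ask only for the lateness that the test guarantees.

\begin{Property}\label{test}
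A schedule $S$ that satisfies (\ref{kernel}) for some set $K$ has
$L(S)\le L^{\pmtn}(0)$, and hence it costs at least $U^*(I)$. Moreover, for all $n$ and
$\varepsilon>0$ there is an instance with $n$ jobs and equal unit costs in which every
such schedule costs at least $(1-1/n-\varepsilon)\,C$.
\end{Property}
Proof. The first claim follows from $p(K)\le a(K)$ and (\ref{horn}). For the second
one, let $r_j=j$, $d_j=2n-j$, $a_j=A$ and $c_j=1$ for $j=1,\dots,n$. Let $i$ be the least
index in $K$. All jobs of $K$ are processed in $[r_i,d_i+L(S))$, and by (\ref{kernel})
they fill this interval. If it is non-empty, only job $i$ among them can be processed
at its very beginning or at its very end. Hence $p(K)=p_i\le A$. The whole schedule
lies in $[r_1,d_1+L(S))$, so $w(S)\le A+2n$, whereas $C=nA$. Take
$A\ge 2/\varepsilon$.\eop

{\bf Example.} Let all unit costs be $1$ and let $A$ be large. Job $0$ has $r_0=0$,
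$a_0=nA$ and $d_0=nA+n-1$. For $i=1,\dots,n-1$, job $i$ has $a_i=1$, $d_i=i(A+1)$ and
$r_i=d_i-1$. Here $L^{\pmtn}(0)=0$. The method of \cite{VWR} finds the kernel $\{1\}$
and compresses job $0$ by $(n-1)A$, which is nearly the share $1-1/n$ of $C$.
Compressing the short jobs completely gives the same lateness at the cost $n-1$.

\medskip

This example also settles our question under stricter conventions. Suppose that a job
of length zero may not be placed strictly inside another job. Then $L(S)\le 0$ forces
$p_0\le A+2$, and the price tends to $n$ as $A\to\infty$. Conversely, in any instance a
job has at most $n$ pieces in $\pi$ by Property \ref{forest}, and keeping a longest piece
of every job gives a value of at least $C/n$. So the worst-case price would be exactly
$n$, already for equal costs. If one requires $p_j\ge\delta a_j$ for a fixed $\delta>0$,
then for $n>1/\delta$ and large $A$ no budget is sufficient in the example.

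\subsection{Inserting a job}

Let $S$ be a schedule in which job $j$ is completely compressed. Put $v_S(t)=c_i$ if
job $i$ is processed at time $t$, and $v_S(t)=0$ if the machine is idle, so that
$w(S)=\int v_S$. A possibly empty interval $Q\subseteq W_j$ with $|Q|\le a_j$ is
{\em admissible} for $j$. The {\em gain} of job $j$ is
\begin{equation}\label{gain}
g_j=\max_{Q\ {\rm admissible}}\ \int_Q\bigl(c_j-v_S(t)\bigr)\,dt\ \ge\ 0.
\end{equation}
To {\em insert} job $j$, we assign to it an interval $Q$ attaining this maximum and
remove $Q$ from the intervals of all other jobs. We have to make sure that this cuts
no job into two pieces. We say that a job {\em straddles} $W_j$ in $S$ if it starts
strictly before $W_j$ begins and completes strictly after $W_j$ ends.

\begin{Property}\label{insert}
If no job straddles $W_j$, then job $j$ can be inserted in $O(n)$ time so that the
result is a schedule of value $w(S)+g_j$.
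\end{Property}
Proof. We keep the intervals of $S$ sorted. Let $B$ consist of the two ends of $W_j$
and the starting and completion times between them. A primitive $F$ of $c_j-v_S$ is
linear between consecutive points of $B$. We maximize $F(t)-F(s)$ over $s,t$ in the
closure of $W_j$ with $0\le t-s\le a_j$. The lines $s=b$ and $t=b$, $b\in B$, cut this
region into polygons on which the function is linear. So the maximum is attained at a
vertex, where $s,t\in B\cup(B+a_j)\cup(B-a_j)$. These $O(n)$ points can be sorted by
merging, and one pass with a sliding-window minimum finds the best pair.

Suppose that the interval $Q$ so found is non-empty and would cut some job $i$ into
two pieces. Since $i$ does not straddle $W_j$, we can slide $Q$ inside $W_j$ and inside
the interval of $i$ until it reaches an end of the latter. The integral in
(\ref{gain}) does not change. Now every job retains a single, possibly empty,
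interval. The function $v_S$ is replaced by $c_j$ on $Q$, so the value grows by
$g_j$.\eop

Only sums and differences of times are formed. Hence integer data lead to integer
starting times and compressions.

\section{The algorithms}

\subsection{The first algorithm}

Our first algorithm works from the leaves of the forest to its roots. \\[1ex]

\noindent{\bf Algorithm 1.}\\[1ex]
\noindent{\bf Step 0.} Construct the schedule $\pi$ and the spans. Let $S$ be the
schedule in which all jobs are completely compressed.\\[1ex]
\noindent{\bf Step 1.} FOR each job $j$, in the order of completion in $\pi$, insert
$j$ into $S$.\\[1ex]
\noindent{\bf Step 2.} RETURN $S$.

\bigskip

A job that straddles $W_j$ is an ancestor of $j$, and the ancestors of $j$ are inserted
after $j$. Hence Property \ref{insert} applies, and Algorithm 1 returns in $O(n^2)$ time
a schedule with $L(S)\le L^{\pmtn}(0)$ and $w(S)=\sum_j g_j$.

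Let $G_j$ be the sum of $g_i$, and $V_j$ the sum of $c_ia_i$, over job $j$ and all its
descendants $i$. An insertion changes $v_S$ only inside the span of the inserted job.
Therefore, immediately before job $j$ is inserted,
\begin{equation}\label{before}
\int_{W_i}v_S=G_i\ \mbox{ for every child $i$ of $j$},\qquad
\int_{W_j}v_S=G_j-g_j,
\end{equation}
and $v_S$ vanishes on the part of $W_j$ outside the spans of the children. The next
property says that a job can have a small gain only if its span is already well used.

\begin{Property}\label{density}
For every job $j$, we have $g_j\ge a_j\,(c_j-G_j/\ell_j)^+$.
\end{Property}
Proof. Cut $W_j$ into at most $\ell_j/a_j+1$ admissible intervals. Adding up the bounds
(\ref{gain}) for them and using (\ref{before}), we get
$$c_j\ell_j-(G_j-g_j)\le(\ell_j/a_j+1)\,g_j.$$
Thus $c_j\ell_j-G_j\le \ell_jg_j/a_j$, and the claim follows since $g_j\ge0$.\eop

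\subsubsection{A bound in terms of the costs}

Let $\Gamma$ be a finite set of positive numbers with the largest element $\gamma^*$.
Let $\gamma_0$ be its least element that is at least $\gamma^*/2$. Let
$\gamma_1>\dots>\gamma_m$, $m\ge 0$, be its elements below $\gamma^*/2$, and put
$\gamma_{m+1}=0$. Starting with $\alpha_0=1$ and $\theta_0=\gamma^*/\gamma_0-1$, define
for $i=0,\dots,m$
\begin{equation}\label{rec}
\tau_i=1-\frac{\gamma_{i+1}}{\gamma_i},\qquad
\alpha_{i+1}=\tau_i+\sqrt{\tau_i^2+\theta_i},\qquad
\theta_{i+1}=\alpha_{i+1}^2,
\end{equation}
and let
$$R(\Gamma)=\alpha_{m+1}.$$
These numbers are the breakpoints of a curve. For $i=0,\dots,m$ and $\alpha>0$, let
$$\beta_i(\alpha)=\gamma_i\Bigl(1-\frac{\alpha}{2}+\frac{\theta_i}{2\alpha}\Bigr),
\qquad
\nu_i(\alpha)=-\beta_i'(\alpha)=\frac{\gamma_i}{2}\Bigl(1+\frac{\theta_i}{\alpha^2}\Bigr).$$
Each $\beta_i$ is strictly decreasing, and direct substitution gives
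\begin{equation}\label{arc}
\beta_i(\alpha)+\alpha\bigl(\gamma_i-\nu_i(\alpha)\bigr)=\gamma_i.
\end{equation}
Furthermore, $\beta_0(\alpha_0)=\gamma^*/2$, and $\beta_i(\alpha_i)=\gamma_i$ for
$i\ge1$. The equation $\beta_i(\alpha)=\gamma_{i+1}$ reads
$\alpha^2-2\tau_i\alpha-\theta_i=0$, so its positive solution is $\alpha_{i+1}$. Hence
$1=\alpha_0<\alpha_1<\dots<\alpha_{m+1}$, and
$$\beta(\alpha)=\begin{cases}
\gamma^*(1-\alpha/2), & 0\le\alpha\le1,\\
\beta_i(\alpha), & \alpha_i<\alpha\le\alpha_{i+1},\quad i=0,\dots,m,
\end{cases}$$
is a continuous function that decreases from $\beta(0)=\gamma^*$ to
$\beta(R(\Gamma))=0$. We denote its left derivative by $-\nu(\alpha)$.

\begin{Property}\label{key}
For all $c\in\Gamma$ and $0<\alpha\le R(\Gamma)$, we have
$$c\le\beta(\alpha)+\alpha\,\bigl(c-\nu(\alpha)\bigr)^+.$$
\end{Property}
Proof. If $\alpha\le1$, then $\nu(\alpha)=\gamma^*/2$ and
$\beta(\alpha)+\alpha(c-\nu(\alpha))=(1-\alpha)\gamma^*+\alpha c\ge c$. Let now
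$\alpha_i<\alpha\le\alpha_{i+1}$. If $c\ge\gamma_i$, then by (\ref{arc}) and $\alpha>1$,
$$\beta(\alpha)+\alpha\bigl(c-\nu(\alpha)\bigr)=\gamma_i+\alpha(c-\gamma_i)\ge c.$$
Otherwise, $c\le\gamma_{i+1}\le\beta(\alpha)$.\eop

\begin{Theorem}\label{upper}
If all unit costs belong to $\Gamma$, then Algorithm 1 returns a schedule $S$ with
$L(S)\le L^{\pmtn}(0)$ and $C\le R(\Gamma)\,w(S)$. Thus its cost is at most
$(1-1/R(\Gamma))\,C$.
\end{Theorem}
Proof. We show by induction from the leaves that every job $j$ satisfies
\begin{equation}\label{ind}
V_j\le\alpha\,G_j+\beta(\alpha)\,\ell_j\qquad\mbox{for all }\alpha\in[0,R(\Gamma)].
\end{equation}
The right-hand side is continuous in $\alpha$, so it suffices to prove (\ref{ind}) for a
value $\alpha$ that minimizes it. If $\alpha=0$, the claim is $V_j\le\gamma^*\ell_j$,
which holds by Property \ref{forest}.

If $\alpha>0$, the left derivative of the right-hand side at $\alpha$ is not positive,
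i.e., $G_j/\ell_j\le\nu(\alpha)$. Then $g_j\ge a_j(c_j-\nu(\alpha))^+$ by Property
\ref{density}, and Property \ref{key} yields
$$c_ja_j\le\alpha\,g_j+\beta(\alpha)\,a_j.$$
We add the inequalities (\ref{ind}) of the children of $j$, if there are any, taken
at the same $\alpha$. By Property \ref{forest}, the sum is (\ref{ind}) for job $j$.

Finally, put $\alpha=R(\Gamma)$ in (\ref{ind}) and sum over the roots of the
forest.\eop

\subsubsection{A bound in terms of the number of jobs}

The same schedule satisfies a bound that does not depend on the costs.

\begin{Theorem}\label{jobs}
For every integer $q\ge2$, the schedule $S$ of Algorithm 1 satisfies
$$C\le(q+\log_q n)\,w(S).$$
\end{Theorem}
Proof. Call a child $i$ of job $j$ {\em heavy} if $G_i>G_j/q$, and {\em light}
otherwise. There are at most $q-1$ heavy children. Removing their spans from $W_j$
leaves at most $q$ intervals. Let $Y$ be one of them, and let $y$ be the time that $\pi$
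spends on job $j$ in $Y$. A subinterval of $Y$ of length $y$ is admissible for $j$. Hence
$c_jy\le g_j+\int_Y v_S$, where $v_S$ is taken immediately before the insertion of $j$.
Summing over these intervals and using (\ref{before}), we obtain
$$c_ja_j\le q\,g_j+\sum_{i\ {\rm light\ child\ of}\ j}G_i.$$
Let $\lambda_j$ be the number of light jobs on the path from $j$ to its root, including
$j$ itself. Summing the last inequality over all jobs gives
$$C\le q\,w(S)+\sum_j\lambda_jg_j.$$
Along this path the numbers $G_i$ never decrease, and they grow by a factor of at least
$q$ after each light job. Thus $g_jq^{\lambda_j}\le w(S)$. By the concavity of the
logarithm,
$$\sum_j\lambda_jg_j\le\sum_{j:\,g_j>0}g_j\log_q\frac{w(S)}{g_j}\le w(S)\log_q n,$$
which completes the proof.\eop

\subsection{The second algorithm}

To obtain a bound in terms of the processing times, we only change the order of the
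insertions. \\[1ex]

\noindent{\bf Algorithm 2.}\\[1ex]
\noindent{\bf Step 0.} As in Algorithm 1.\\[1ex]
\noindent{\bf Step 1.} FOR each job $j$, in non-decreasing order of $a_j$, insert $j$
into $S$.\\[1ex]
\noindent{\bf Step 2.} RETURN $S$.

\bigskip

A job $i$ that straddles $W_j$ has $a_i>\ell_j\ge a_j$, so it is inserted after $j$. Hence
Algorithm 2 also returns in $O(n^2)$ time a schedule with $L(S)\le L^{\pmtn}(0)$ and
$w(S)=\sum_jg_j$.

\begin{Theorem}\label{lengths}
Let $\max_ja_j/\min_ja_j\le P$. For all $q>1$ and $b>2$, the schedule $S$ of Algorithm 2
satisfies
$$(1-2/b)\,C\le(\log_qP+2qb+3)\,w(S).$$
\end{Theorem}
Proof. Divide the jobs into at most $1+\log_qP$ groups of the form
$H=\{j: A\le a_j<qA\}$. The jobs of a group are inserted consecutively. Fix a group $H$
and let $g(H)$ be its total gain. Divide the time axis into cells of length $z=A/b$. For a
cell $Z$, let $\mu(Z)$ be the largest value of $\int_Zv_{S'}$ over the schedules $S'$ that
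occur from just before the first to just after the last insertion of a job of $H$.

The interval $Q$ assigned to a job $j\in H$ meets at most $qb+2$ cells. In each such cell
$Z$, the insertion raises the integral by at most $g_j$, because $Q\cap Z$ is
admissible. Before the group is inserted, the integrals over all cells add up to at
most $w(S)$. Therefore,
\begin{equation}\label{cells}
\sum_Z\mu(Z)\le w(S)+(qb+2)\,g(H).
\end{equation}
A cell $Z\subseteq W_j$ is admissible for $j\in H$, so $c_jz\le\mu(Z)+g_j$. Let $y_j(Z)$
be the time that $\pi$ spends on job $j$ in $Z$. At most two cells meet $W_j$ without
being contained in it, and $2z\le 2a_j/b$. Hence
$$(1-2/b)\,c_ja_j\le\sum_{Z\subseteq W_j}c_j\,y_j(Z)
\le\sum_Z\frac{y_j(Z)}{z}\,\mu(Z)+qb\,g_j.$$
We sum over $j\in H$ and use $\sum_jy_j(Z)\le z$ together with (\ref{cells}). This gives
$$(1-2/b)\sum_{j\in H}c_ja_j\le w(S)+(2qb+2)\,g(H).$$
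The numbers $g(H)$ add up to $w(S)$, so summing over the groups proves the
theorem.\eop

\section{The worst-case instances}

We call $I$ a {\em $(V,N)$-instance} if all windows $[r_j,d_j]$ lie in $[0,1]$,
$L^{\pmtn}(0)\le0$, $C\ge V$, and every schedule with $L(S)\le0$ has a value of at most
$N$. Such an instance has $\rho(I)\ge V/N$. A single job with window $[0,1]$, length $1$
and unit cost $c$ is a $(c,c)$-instance.

Given an instance $I$, numbers $0<u<1$ and $c>0$, and a positive integer $M$, we
{\em dilute} $I$ as follows. Divide $[0,1]$ into $M$ equal cells. At the beginning of each
cell, place a copy of $I$ in which all times are multiplied by $u/M$. Then add one job
with window $[0,1]$, length $1-u$ and unit cost $c$.

\begin{Property}\label{dilute}
Diluting a $(V,N)$-instance gives a $(V',N')$-instance with
$$V'=uV+(1-u)c,\qquad N'=uN+(1-u)(c-uN)^++2uN/M.$$
\end{Property}
Proof. With preemption, the new job fits exactly into the parts of the cells that are
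not covered by the copies. The formula for $V'$ is immediate. Consider a schedule with
$L(S)\le0$ in which the new job has length $p\le1-u$. Its interval contains at least
$pM-2$ whole cells, and all jobs of the copies in these cells are completely compressed.
Every other copy contributes at most $uN/M$. Hence
$$w(S)\le cp+(M-pM+2)\,uN/M=uN+p\,(c-uN)+2uN/M\le N',$$
as claimed.\eop

\subsection{The exact price for a given set of costs}

Fix $\Gamma$. We call a pair {\em attainable} if it is a limit of pairs $(V,N)$ for which
there is a $(V,N)$-instance with unit costs in $\Gamma$. The set of attainable pairs is
closed.

\begin{Property}\label{moves}
Let $(V,N)$ be attainable and let $c\in\Gamma$.\\[1ex]
(i) If $c<N$ and $u=c/N$, then $\bigl(c+u(V-c),\ c\bigr)$ is attainable.\\[1ex]
(ii) If $N\le c$ and $0\le u<1$, then $\bigl(c+u(V-c),\ c/2+u^2(N-c/2)\bigr)$ is
attainable.
\end{Property}
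Proof. Let $M\to\infty$ in Property \ref{dilute}. By continuity, the pair
\begin{equation}\label{step}
\bigl(c+z(V-c),\ \ zN+(1-z)(c-zN)^+\bigr)
\end{equation}
is attainable for every $0<z<1$. The choice $z=c/N$ gives (i).

If $N\le c$, the second component of (\ref{step}) is $N'=(1-z)c+z^2N$. It again satisfies
$N'\le c$, and
$$N'-c/2=z^2(N-c/2)+(1-z)^2c/2.$$
For $u>0$, apply (\ref{step}) $h$ times with $z=u^{1/h}$. The first component becomes
$c+u(V-c)$. The second one differs from $c/2+u^2(N-c/2)$ by at most
$h(1-z)^2c/2\le c\,(\ln u)^2/(2h)$. Letting $h\to\infty$ proves (ii) for $u>0$, and the
case $u=0$ follows by closedness.\eop

\begin{Theorem}\label{exact}
The supremum of $\rho(I)$ over all instances with unit costs in $\Gamma$ equals
$R(\Gamma)$.
\end{Theorem}
Proof. By Theorem \ref{upper}, it suffices to find an attainable pair $(V,N)$ with $N>0$
and $V=R(\Gamma)N$. We follow the curve of Section 4.1.1. Let
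$$\Phi_i(\alpha)=\bigl(\beta_i(\alpha)+\alpha\nu_i(\alpha),\ \nu_i(\alpha)\bigr)
=\Bigl(\gamma_i+\frac{\gamma_i\theta_i}{\alpha},\ \
\frac{\gamma_i}{2}+\frac{\gamma_i\theta_i}{2\alpha^2}\Bigr).$$
The pair $(\gamma^*,\gamma^*)$ is attainable. By Property \ref{moves}(ii) with
$c=\gamma^*$ and $u=0$, so is $(\gamma^*,\gamma^*/2)=\Phi_0(\alpha_0)$.

Suppose that $\Phi_i(\alpha_i)$ is attainable. Its second component is
$\gamma^*/2\le\gamma_0$ for $i=0$, and $\gamma_i$ for $i\ge1$. So Property \ref{moves}(ii)
applies with $c=\gamma_i$ and $u=\alpha_i/\alpha_{i+1}$. It shows that
$$\Phi_i(\alpha_{i+1})=(\gamma_{i+1}+\alpha_{i+1}N,\ N),\qquad
N=\nu_i(\alpha_{i+1}),$$
is attainable. By (\ref{arc}) and $\alpha_{i+1}>1$, we have
$$N=\gamma_i-(\gamma_i-\gamma_{i+1})/\alpha_{i+1}>\gamma_{i+1}.$$
If $i=m$, this pair is $(R(\Gamma)N,N)$ with $N>0$, as required. If $i<m$, then Property
\ref{moves}(i) with $c=\gamma_{i+1}$ turns it into
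$$\bigl(\gamma_{i+1}(1+\alpha_{i+1}),\ \gamma_{i+1}\bigr)=\Phi_{i+1}(\alpha_{i+1}),$$
and the induction continues.\eop

We now derive the closed formulas stated in the introduction.

\begin{Theorem}\label{closed}
(i) The supremum of $\rho(I)$ over the instances with $\max_jc_j/\min_jc_j\le\kappa$ is
the number $R_\kappa$ from (\ref{kappa}).\\[1ex]
(ii) The supremum of $\rho(I)$ over the instances with at most $k$ different unit costs
is the number $T_k$ from (\ref{Tk}).\\[1ex]
In particular, for equal unit costs the supremum of $U^*(I)/C$ is $1/2$.
\end{Theorem}
Proof. (i) Scaling all costs does not change the price. So by Theorem \ref{exact}, we
need the supremum of $R(\Gamma)$ over the finite sets with
$\{1,\kappa\}\subseteq\Gamma\subseteq[1,\kappa]$. If $\kappa\le2$, then $\gamma_0=1$, $m=0$
and $\theta_0=\kappa-1$, and (\ref{rec}) gives $R(\Gamma)=1+\sqrt\kappa$.

Let $\kappa>2$. Then $m\ge1$, $\gamma_m=1$ and $R(\Gamma)=1+\sqrt{1+\alpha_m^2}$. Let
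$\eta$ be the largest ratio of two consecutive elements of $\Gamma$. For $i<m$ and
$\alpha_i<\alpha\le\alpha_{i+1}$, we have $\gamma_{i+1}\le\beta(\alpha)\le\gamma_i$, and
$\nu(\alpha)=\gamma_i-(\gamma_i-\beta(\alpha))/\alpha$ by (\ref{arc}). Consequently,
$$\beta(\alpha)\le\nu(\alpha)\le\gamma_i\le\eta\,\beta(\alpha).$$
Thus, on $[1,\alpha_m]$, the function $\ln\beta$ decreases from $\ln(\kappa/2)$ to $0$ at
a rate between $1$ and $\eta$. It follows that
$$1+\ln(\kappa/2)/\eta\ \le\ \alpha_m\ \le\ 1+\ln(\kappa/2).$$
Since $\eta$ can be arbitrarily close to $1$, this proves (i).

(ii) Let $|\Gamma|\le k$ and put $z_i=1+\sqrt{1+\theta_i}$. By (\ref{rec}), we have
$\alpha_{i+1}\le z_i$. Hence $R(\Gamma)\le z_m$ and $z_{i+1}\le1+\sqrt{1+z_i^2}$. If
$\gamma_0=\gamma^*$, then $z_0=T_1$ and $m\le k-1$. Otherwise, $z_0\le1+\sqrt2<T_2$ and
$m\le k-2$. In both cases, $z_m\le T_k$. Conversely, let
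$\Gamma=\{1,\delta,\dots,\delta^{k-1}\}$ with $0<\delta<1/2$. Then $\theta_0=0$ and
$m=k-1$. As $\delta\to0$, all $\tau_i$ tend to $1$, and hence $\alpha_i\to T_i$ for
$i=1,\dots,k$.\eop

\subsection{Arbitrary costs}

\begin{Theorem}\label{asym}
Let $X=\min\{n,P\}$. As $X\to\infty$, the supremum of $\rho(I)$ over the instances with at
most $n$ jobs and $\max_ja_j/\min_ja_j\le P$ is $(1+o(1))\ln X/\ln\ln X$.
\end{Theorem}
Proof. For the upper bound, let $q=\lceil\ln X/(\ln\ln X)^3\rceil$. If $X=n$, apply
Theorem \ref{jobs}. If $X=P$, apply Theorem \ref{lengths} with $b=\ln\ln X$.

For the lower bound, take an integer $h\ge3$ and let $b=\lceil\ln h\rceil$, $u=1/b$ and
$M=hb$. Start with the one-job $(1,1)$-instance and dilute it $h$ times, each time with
$c=uN$ for the current pair $(V,N)$. By Property \ref{dilute}, one dilution gives
$$\frac{V'}{N'}=\frac{V/N+1-u}{1+2/M}.$$
Hence the price of the final instance is at least
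$$h(1-u)(1+2/M)^{-h}\ge h(1-1/b)\,e^{-2/b}=(1-o(1))\,h.$$
This instance has $1+M+\dots+M^h\le M^{h+1}$ jobs, and its processing times lie between
$(u/M)^h$ and $1$. So both the number of jobs and the ratio of the processing times are
at most $X_h=(hb^2)^{h+1}$. Since $\ln X_h=(1+o(1))\,h\ln h$, the largest $h$ with
$X_h\le X$ is $(1+o(1))\ln X/\ln\ln X$.\eop

\subsection{A positive initial budget}

So far the preemptive schedule had no budget of its own. If it is given a budget $U$,
the same constants describe the additional amount that is needed.

\begin{Theorem}\label{budget}
Let all unit costs belong to $\Gamma$ and let $0\le U\le C$. A schedule $S$ with
$L(S)\le L^{\pmtn}(U)\le L^{\opt}(U)$ and a cost of at most
$$U+\bigl(1-1/R(\Gamma)\bigr)(C-U)$$
can be found in polynomial time. For every fixed ratio $U/C<1$, such a schedule need not
exist if $R(\Gamma)$ is replaced by a smaller number.
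\end{Theorem}
Proof. Formula (\ref{horn}) remains valid when some processing times are zero, and it
suffices to consider in it the $O(n^2)$ non-empty sets
$K=\{j: r_j\ge r_i,\ d_j\le d_k\}$. Thus $L^{\pmtn}(U)$ is the optimal value of the linear
program that minimizes $L$ subject to $r(K)+p(K)-d(K)\le L$ for these sets,
$0\le p_j\le a_j$, and $\sum_jc_j(a_j-p_j)\le U$. Take an optimal solution and apply
Algorithm 1 to the jobs with $p_j>0$, using $p_j$ as the initial processing times. By
Theorem \ref{upper}, the resulting value is at least $(C-U)/R(\Gamma)$, which gives the
stated cost.

For the second claim, take a $(V,N)$-instance from the proof of Theorem \ref{exact}
with $V/N$ close to $R(\Gamma)$. We may assume that $V$ equals its full compression
cost. Choose $U$ so that $U/(U+V)$ is the prescribed ratio. If $U>0$, add a job $j$ with
$r_j=d_j=0$, $c_j\in\Gamma$ and $c_ja_j=U$. Then $C=U+V$ and $L^{\pmtn}(U)\le0$. Every
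schedule with $L(S)\le0$ compresses the new job completely, so it costs at least
$U+V-N=U+(1-N/V)(C-U)$.\eop

\section{Conclusion}

We have determined how much additional resource is needed, in the worst case, to make
up for the absence of preemption on a single machine. The answer is exact in terms of
the unit costs, and asymptotically exact in terms of the number of jobs and the ratio
of the processing times. To stay within this amount, one must be prepared to give up
urgent jobs as well as to shorten the jobs that delay them.

Two extensions follow directly from the proofs. First, if compressing job $j$ by $x$
units has an increasing convex cost $\varphi_j(x)$ with $\varphi_j(0)=0$, then
$\varphi_j(x)\le x\,\varphi_j(a_j)/a_j$. Hence the budgets given by Theorems
\ref{upper}--\ref{lengths} remain sufficient with $c_j=\varphi_j(a_j)/a_j$. Second,
allowing a fixed number $f$ of preemptions per job changes none of the constants in
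Theorems \ref{exact} and \ref{closed}. Indeed, the term $2uN/M$ in Property \ref{dilute}
only becomes $2(f+1)uN/M$, and it still vanishes as $M\to\infty$.

Our worst-case instances are large, and we do not know how fast the constants
$R(\Gamma)$ are approached as the number of jobs grows. We also leave open the exact
price on parallel machines with migration, where the spans no longer form a forest.

\end{document}
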